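\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}_\mu}}
\newcommand{\Ent}{\mathop{\mathbf{Ent}_\mu}}
\newcommand{\Var}{\mathop{\mathbf{Var}_\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title{Lie brackets and weighted log-Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the line, Kulik and Tymoshkevych derived a log-Sobolev inequality with
weight $K$ and constant $1/\alpha$ from the condition $Kv'\geq\alpha$, where
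$v$ is the divergence of $K$. We find how far this criterion extends to
$\R^d$, for smooth positive densities and smooth matrix weights whose rows form
a complete frame with bounded Lie brackets. If an explicit quadratic expression
in the brackets is at most $\beta\in(0,\alpha)$, the best dimension-free
constant is exactly $1/(\alpha-\beta)$. Examples with bounded diagonal weights,
which reproduce the Curie--Weiss phase transition, show that the constant can
be of order at least $\sqrt d$ for $\beta=\alpha$, and exponentially large in
$d$ for $\beta>\alpha$. If the brackets have norm at most $\tau$ and
$(d-1)\tau^2\geq32\alpha$, the largest possible constant is
$\alpha^{-1}\exp(\Theta(d^2\tau^2/\alpha))$. The upper bounds hold in the
stronger form of Gaussian isoperimetry and need no lower bound on the
Bakry--\'Emery curvature.
\end{abstract}

\maketitle

\section{Introduction}

A weight $K$ and its \emph{divergence} $v$ with respect to a probability
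measure $\mu$ are linked by the formula $\E K\nabla f=\E fv$. Kulik and
Tymoshkevych \cite{KT} used this link to obtain shift inequalities and inverse
log-Sobolev inequalities in every dimension. Their direct log-Sobolev
inequality is one-dimensional: under smoothness and growth assumptions,
$Kv'\geq\alpha>0$ implies $\Ent f^2\leq(2/\alpha)\E(Kf')^2$
(\cite{KT}, Theorem 3). In Remark 3 there they expect the Bakry--\'Emery method
\cite{BE} to work in $\R^d$ too, and name non-commutativity as the obstacle.
For $v(x)=x$ the weight is a \emph{Stein kernel}. Weighted inequalities for
Stein kernels were proved by Saumard \cite{Sa} on the line, and by Fathi
\cite{Fa} in $\R^d$ for the kernel given by the moment map, whose rows commute
as vector fields.

In this paper we compute the cost of non-commutativity. The relevant quantities
are the \emph{Lie brackets} of the rows of $K$. Our main construction gives
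measures and bounded diagonal weights which satisfy the multidimensional form
of $Kv'\geq\alpha$ and have a marginal arbitrarily close to the mean-field
density of the Curie--Weiss model. The squared size of the brackets plays the
role of the inverse temperature. At the critical temperature and below it,
there is no dimension-free inequality, even of Poincar\'e type.

Two positive results show that the construction is extremal. For small brackets
we prove a dimension-free criterion, and the examples attain its constant as
$d\to\infty$. For bounded brackets of arbitrary size we prove a
dimension-dependent bound; for large brackets the examples match its exponent
up to an absolute factor. Section \ref{sEx} shows that without a bound on the
brackets the criterion fails already in the plane, and that small brackets are
compatible with curvature unbounded from below.

\section{Matrix weights, their brackets, and lower bounds for the log-Sobolev
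constant}\label{sLow}

We write $|\cdot|$ and $(\cdot,\cdot)$ for the Euclidean norm and scalar
product of vectors, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
Hilbert--Schmidt ones of matrices. The symmetric part of a matrix $A$ is $A^s$.
The letter $C$ denotes positive absolute constants.

Let $\mu$ be a probability measure on $\R^d$ with a positive $C^\infty$
density, and let $K$ be a $C^\infty$ function with values in invertible
$d\times d$ matrices. Put
$$
X_i=\sum_jK_{ij}\partial_j,\qquad X_h=\sum_ih_iX_i\quad(h\in\R^d),\qquad
Xf=K\nabla f.
$$
We call $(\mu,K)$ a \emph{pair} if the Riemannian metric in which
$X_1,\dots,X_d$ are orthonormal is complete. This is so whenever $K$ grows at
most linearly. Distances and Lipschitz functions refer to this metric, and for
Lipschitz $f$ we read $|Xf|$ as the local slope. Completeness provides cut-off
functions
\begin{equation}\label{cut}
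\eta_j\in C_c^\infty,\qquad 0\leq\eta_j\leq1,\qquad
\eta_j\to1\ \hbox{pointwise},\qquad |X\eta_j|\leq1/j.
\end{equation}
Let $C_P(\mu,K)\leq C_{LS}(\mu,K)$ be the least constants such that
$$
\Var f\leq C_P\E|Xf|^2,\qquad \Ent f^2\leq2C_{LS}\E|Xf|^2
$$
for all $f\in C_c^\infty$ or, equivalently by \eqref{cut}, for all bounded
Lipschitz $f$.

The divergence $v$ is the smooth vector function such that $\E Xf=\E fv$ for
$f\in C_c^\infty$. Put $v_h=(v,h)$ and
$$
S(h)=\sum_{i,j}h_ih_jX_iv_j.
$$
Thus $S(h)$ is the rate at which the divergence $v_h$ of $X_h$ increases along
the flow of $X_h$. These are the flows in the non-linear shift inequality of
\cite{KT}. For $d=1$ we have $S(h)=Kv'h^2$.

At each point, the formula $[X_g,X_h]=X_{[g,h]}$ defines a skew-symmetric
bilinear map $[\cdot,\cdot]:\R^d\times\R^d\to\R^d$, which we call the
\emph{bracket}. For $u\in\R^d$ define a matrix $A_u$ and a skew-symmetric
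matrix $J_u$ by
$$
A_uh=[u,h],\qquad (g,J_uh)=([g,h],u),
$$
and put
\begin{equation}\label{Q}
Q(u)=\frac14\|A_u^s\|^2+\frac14\|J_u\|^2+\frac12\langle A_u,J_u\rangle.
\end{equation}
For $\alpha,\beta,\tau>0$ consider the following conditions, imposed at all
points and for all $g,h\in\R^d$.
\begin{itemize}
\item[\textbf{A.}] $S(h)\geq\alpha|h|^2$.
\item[\textbf{B.}] The bracket is bounded on $\R^d$, and $Q(h)\leq\beta|h|^2$.
\item[\textbf{C.}] $|[g,h]|\leq\tau|g||h|$.
\end{itemize}
Since $Q(u)\leq\frac14\|A_u\|^2+\frac12\|J_u\|^2$, condition \textbf{C} implies
\textbf{B} with $\beta=\frac34d\tau^2$. Let $\Lambda_d(\alpha,\beta)$ be the
supremum of $C_{LS}(\mu,K)$ over the pairs on $\R^d$ satisfying \textbf{A} and
\textbf{B}. Let $\Lambda_d^*(\alpha,\tau)$ be the supremum over those
satisfying \textbf{A} and \textbf{C}. Finally, put
$$
H(\lambda)=\max_{s\in\R}\Big(\log\cosh s-\frac{s^2}{2\lambda}\Big).
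$$
Then $H(\lambda)>0$ for $\lambda>1$, and $H(\lambda)\geq\lambda/2-\log2$.

\begin{theorem}\label{t1}
I. If $0<\beta<\alpha$, then
$$
\sup_d\Lambda_d(\alpha,\beta)=\lim_{d\to\infty}\Lambda_d(\alpha,\beta)
=\frac1{\alpha-\beta}.
$$

II. If $d\geq6$, then
$$
\Lambda_d(\alpha,\alpha)\geq\frac{\sqrt{d-1}}{2\alpha},\qquad
\Lambda_d(\alpha,\beta)\geq
\frac{e^{(d-1)H(\beta/\alpha)}}{2\sqrt{\alpha\beta}}
\quad\hbox{for }\beta>\alpha.
$$

III. If $d\tau^2\leq\alpha$, then $\alpha\Lambda_d^*(\alpha,\tau)\leq4$. If
$(d-1)\tau^2\geq32\alpha$, then
$$
\exp\Big(\frac{(d-1)^2\tau^2}{32\alpha}\Big)\leq\alpha\Lambda_d^*(\alpha,\tau)
\leq\exp\Big(\frac{Cd^2\tau^2}{\alpha}\Big).
$$

All the lower bounds remain true if only diagonal weights $0<K\leq\Id$ are
allowed, and $C_{LS}(\mu,K)$ is replaced by $C_P(\mu,K)$ or by the classical
Poincar\'e constant $C_P(\mu,\Id)$.
\end{theorem}

\begin{rem}
Theorem 3 in \cite{KT} has a weighted conclusion and, for bounded $K$, an
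unweighted one. By statement III, already for $d=2$ neither holds with a
constant depending only on $\alpha$ and $\sup\|K\|$. The matrices $K(x)$ in our
examples all commute with each other; it is their rows that fail to commute as
vector fields. That theorem also restricts the growth of the drift of an
auxiliary diffusion. We impose no such restriction in either the upper or the
lower bounds; on the line it is superfluous by Theorem \ref{t2}.
\end{rem}

\begin{rem}
Statement I concerns the class of all pairs with given $\alpha,\beta$; it does
not say that $Q$ is the best correction for each individual weight. We prove no
upper bound for $\Lambda_d(\alpha,\beta)$ when $\beta\geq\alpha$. However, the
examples behind statement II satisfy \textbf{C} with $\tau^2=4\beta/(d-1)$, and
for such pairs the growth in $d$ is at most exponential by Theorem \ref{t3}.
\end{rem}

The upper bounds are proved in Sections \ref{sFree} and \ref{sLarge}. The lower
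bounds all come from the following construction.

\begin{prop}\label{p1}
Let $n\geq1$ and $\alpha,b>0$. There is a sequence of pairs on
$\R^{n+1}=\{(t,y):t\in\R,\ y\in\R^n\}$, with weights of the form
$$
K=\diag(1,k(t),\dots,k(t)),\qquad 0<k\leq1,
$$
which satisfy \textbf{A}, \textbf{B} with $\beta=b^2\max(n,9/2)$, and
\textbf{C} with $\tau=2b$, and for which the law of $t$ converges in total
variation to the probability measure
\begin{equation}\label{CW}
\nu(dt)=Z^{-1}e^{-\alpha t^2/2}\cosh^n(bt)\,dt.
\end{equation}
\end{prop}

\begin{rem}
Up to scaling, \eqref{CW} is the Gaussian smoothing of the magnetization in the
Curie--Weiss model with $n$ spins at inverse temperature $nb^2/\alpha$; see
\cite{EN}. Here it has a geometric origin. For $k=e^{2bt}$ the metric is
hyperbolic, and the flow lines are Euclidean straight lines in the upper
half-space model. A thin Euclidean cone is therefore convex along the flows.
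The volumes of its sections produce the factor $\cosh^n(bt)$.
\end{rem}

{\it Proof of Proposition \ref{p1}.} Fix $\eps>0$ and put
$$
q(t)=e^{-bt}+\eps,\qquad k=\eps^2/q^2,\qquad R=q''/q.
$$
Then $(q'/q)^2\leq R\leq b^2$, and $R\to b^2$ locally uniformly as $\eps\to0$.
Write vectors as $h=(h_0,\bar h)\in\R\times\R^n$, so that
$X_h=h_0\partial_t+k\,(\bar h,\nabla_y)$. With $a=k'/k\in(0,2b)$ we have
$$
[u,h]=a\,(0,\ u_0\bar h-h_0\bar u),
$$
which gives \textbf{C}. The only non-zero entries of $A_u$ and $J_u$ are
$$
(A_u)_{jj}=au_0,\qquad (A_u)_{j0}=(J_u)_{j0}=-(J_u)_{0j}=-au_j,
\qquad 1\leq j\leq n.
$$
Hence $Q(u)=a^2(\frac n4u_0^2+\frac98|\bar u|^2)$, which gives \textbf{B}.

The fields $X_h$ preserve the Lebesgue measure. So if $\mu$ has density
proportional to $e^{-V}$, then $v_h=X_hV$, and \textbf{A} means that
$X_h^2V\geq\alpha|h|^2$. To build $V$, put $z=q(t)y/\eps^2$. Then
\begin{equation}\label{z}
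X_hz=\frac{\bar h}{q}+h_0\frac{q'}{q}z,\qquad X_h^2z=h_0^2Rz.
\end{equation}
We draw two consequences from \eqref{z}. First,
$$
X_h^2|z|^2=2|X_hz|^2+2h_0^2R|z|^2
\geq2|X_hz|^2+2\Big|h_0\frac{q'}qz\Big|^2\geq\frac{|\bar h|^2}{q^2}.
$$
Since $q^2$ is convex, the function $P=|z|^2/\eps+q^2$ satisfies
\begin{equation}\label{P}
X_h^2(P^2)\geq2P\,X_h^2P\geq2|\bar h|^2/\eps.
\end{equation}
Second, let $\sigma(t)$ solve $\sigma''=R\sigma$, $\sigma(0)=1$,
$\sigma'(0)=0$. Then $1\leq\sigma\leq\cosh bt$, and $\sigma\to\cosh bt$ as
$\eps\to0$. For $\delta>0$ put $G=|z|-\delta\sigma$. By \eqref{z} and the
convexity of the norm,
$$
X_h^2G\geq h_0^2RG\geq0\qquad\hbox{on }\{G\geq0\}.
$$
Take a smooth convex function $\chi$ with bounded derivative, which vanishes on
$(-\infty,0]$ and is positive on $(0,\infty)$. Then $\chi(G)$ is smooth, and
$X_h^2\chi(G)\geq0$ everywhere. Together with \eqref{P}, this shows that for
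every $N>0$ the function
$$
V=\frac\alpha2t^2+nbt+\frac{\alpha\eps}2P^2+N\chi(G)
$$
satisfies $X_h^2V\geq\alpha h_0^2+\alpha|\bar h|^2$.

Because $dy=\eps^{2n}q^{-n}dz$, the function $e^{-V}$ is integrable, and the
density of $t$ is proportional to
$$
e^{-\alpha t^2/2}\Big(\frac{e^{-bt}}q\Big)^n
\int_{\R^n}\exp\Big(-\frac{\alpha\eps}2P^2-N\chi(G)\Big)\,dz.
$$
Let $N\to\infty$; this restricts the integral to $|z|\leq\delta\sigma(t)$.
Divide by the volume of the Euclidean ball of radius $\delta$ and let
$\delta\to0$; the integral becomes $\sigma^ne^{-\alpha\eps q^4/2}$. Finally let
$\eps\to0$, and obtain $e^{-\alpha t^2/2}\cosh^n(bt)$. The first limit is
monotone, and the other two are dominated by this last function. So all three
hold in $L_1(\R)$, and a diagonal sequence has the required properties.\qed

\medskip
{\it Proof of Theorem \ref{t1}: the lower bounds.} Let $n=d-1$. A function
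$f(t,y)=\varphi(t)$ has $|Xf|=|\nabla f|=|\varphi'|$. Testing with bounded
Lipschitz $\varphi$, we see that along the sequence of Proposition \ref{p1} the
lower limits of $C_P(\mu,K)$ and $C_P(\mu,\Id)$ are at least the Poincar\'e
constant $C_P(\nu)$ of \eqref{CW}. This constant is at least the variance of
$\nu$. Put
$$
\beta=nb^2,\qquad W(t)=\alpha t^2/2-n\log\cosh(bt),
$$
and consider three cases.

Let $\beta<\alpha$ be fixed. Then $W\geq(\alpha-\beta)t^2/2$, and
$W\to(\alpha-\beta)t^2/2$ as $n\to\infty$. By dominated convergence, the
variance of $\nu$ tends to $1/(\alpha-\beta)$.

Let $\beta=\alpha$. From $0\leq s^2/2-\log\cosh s\leq s^4/12$ we get
$0\leq W\leq\alpha^2t^4/(12n)$. Thus the density of $\nu$ is at most $1/Z$,
where $Z\geq2\Gamma(5/4)(12n)^{1/4}\alpha^{-1/2}$. The variance is therefore at
least $Z^2/12\geq\sqrt n/(2\alpha)$.

Let $\beta>\alpha$ and $H=H(\beta/\alpha)$. We claim that for every $n\geq1$
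\begin{equation}\label{super}
C_P(\nu)\geq\frac{e^{nH}}{2\sqrt{\alpha\beta}}.
\end{equation}
Expanding $\cosh^n$ shows that $\nu$ is a mixture of Gaussian laws of variance
$1/\alpha$. So $C_P(\nu)\geq1/\alpha$, which suffices if $nH\leq1/2$.
Otherwise, let $t_*>0$ minimize $W$, so that $W(t_*)=-nH$. Since
$W\geq-\beta t^2/2$, we have $t_*\geq\beta^{-1/2}$. Take the odd function
$\varphi(t)=\max(-1,\min(1,\sqrt\beta\,t))$. Using $W''\leq\alpha$, we get
$$
\int\varphi^2e^{-W}dt\geq2\int_{t_*}^\infty e^{-W}dt
\geq e^{nH}\sqrt{2\pi/\alpha},\qquad
\int(\varphi')^2e^{-W}dt\leq2\sqrt{e\beta}.
$$
This proves \eqref{super}.

For $n\geq5$ the pairs of Proposition \ref{p1} satisfy \textbf{B} with
$\beta=nb^2$, so the lower bounds in I and II follow. For III take $b=\tau/2$
and $\lambda=n\tau^2/(4\alpha)\geq8$. Then $\log2\leq\lambda/8$ and
$\log(2\sqrt\lambda)\leq\lambda/4$, and \eqref{super} gives
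$$
\log(\alpha C_P(\nu))\geq n(\lambda/2-\log2)-\log(2\sqrt\lambda)
\geq n\lambda/8,
$$
as required.\qed

\section{Dimension-free weighted inequalities in $\R^d$}\label{sFree}

Let $I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function, where
$\Phi$ is the standard normal distribution function. It satisfies $II''=-1$ and
$|II'|\leq1$. Let $\mu^+(\Sigma)$ be the lower outer Minkowski content of a
Borel set $\Sigma$. If it is finite, then the functions
$f_\eps=(1-\dist(\cdot,\Sigma)/\eps)_+$ satisfy
\begin{equation}\label{approx}
f_\eps\to\mathbf 1_\Sigma\ \hbox{in }L_1(\mu),\qquad
\liminf_{\eps\to0}\E|Xf_\eps|\leq\mu^+(\Sigma).
\end{equation}
We use the following known fact about weighted Riemannian manifolds: if
\begin{equation}\label{iso}
\mu^+(\Sigma)\geq\sqrt\rho\,I(\mu(\Sigma))\qquad\hbox{for all Borel }\Sigma,
\end{equation}
then $C_{LS}\leq1/\rho$. Indeed, \eqref{iso} is equivalent to Bobkov's
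functional inequality \eqref{Bob} below (\cite{Bo}, \cite{BM}), and the latter
implies the log-Sobolev inequality by Beckner's limiting argument
(see \cite{BL}, \cite{Le}).

\begin{theorem}\label{t2}
Let $(\mu,K)$ be a pair with bounded bracket. Assume that for some $\rho>0$, at
all points,
\begin{equation}\label{crit}
S(h)-Q(h)\geq\rho|h|^2,\qquad h\in\R^d.
\end{equation}
Then for every Lipschitz $f:\R^d\to[0,1]$
\begin{equation}\label{Bob}
I(\E f)\leq\E\sqrt{I(f)^2+\rho^{-1}|K\nabla f|^2}.
\end{equation}
Consequently, \eqref{iso} holds and $C_{LS}(\mu,K)\leq1/\rho$.
\end{theorem}

Taking $\rho=\alpha-\beta$ completes the proof of statement I in Theorem
\ref{t1}. Taking $\rho=\alpha-\frac34d\tau^2$ gives the first assertion of
statement III.

The proof starts from a Bochner-type identity. For a vector function $Y$ put
$\Div Y=\sum_j(X_jY_j-v_jY_j)$, so that $\E\eta\Div Y=-\E(X\eta,Y)$ for
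$\eta\in C_c^\infty$. For smooth $f$ put
$$
u=Xf,\qquad M_{ij}=X_iX_jf,\qquad Lf=\Div u.
$$
Then $M-M^T=J_u$. Writing $[X_i,X_j]=\sum_lc_{ij}^lX_l$, we have
$$
X_iLf=\sum_j(X_jM_{ij}-v_jM_{ij})+\sum_{j,l}c_{ij}^lM_{lj}-\sum_j(X_iv_j)u_j.
$$
Multiplying by $u_i$ and summing over $i$ gives
\begin{equation}\label{Boch}
(u,XLf)=\Div(M^Tu)-\Xi,\qquad \Xi:=\tr M^2-\langle A_u,M\rangle+S(u).
\end{equation}

\begin{rem}
By \eqref{Boch}, the Bakry--\'Emery form $\Gamma_2(f)=\frac12L|u|^2-(u,XLf)$
equals $\Xi+\Div(J_uu)$. The last term vanishes if $([g,h],u)$ is
skew-symmetric in all three arguments, in particular if the rows of $K$
commute. In that case Theorem \ref{t2} is the theorem of Bakry and Ledoux
\cite{BL}. For Bochner formulas with torsion, see \cite{ELL} and \cite{KS}. In
general $\Div(J_uu)$ contains derivatives of the bracket and products of the
bracket with $v$. Such terms enter curvature criteria written in a frame, for
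instance \cite{FL}, and \eqref{crit} does not control them; see Example
\ref{exCurv}.

We follow the semigroup scheme of \cite{BL} in its integrated form (compare
\cite{IV}), but keep $\Div(J_uu)$ as a divergence. This works because $J_uu$ is
tangent to the level sets of $f$. Li and Xia \cite{LX} used integrated Bochner
formulas to prove Poincar\'e inequalities for a different class of
connections.
\end{rem}

{\it Proof of Theorem \ref{t2}.} Replacing $K$ by $K/\sqrt\rho$ divides $S$ and
$Q$ by $\rho$, so we may assume $\rho=1$. By \eqref{cut} and mollification, it
is enough to consider a smooth $f$ which is constant outside a compact set and
takes values in $[\eps,1-\eps]$ for some $\eps>0$.

Let $T_t$ be the symmetric Markov semigroup given by the closure of the form
$\E|Xf|^2$ on $C_c^\infty$. By \eqref{cut} it preserves constants. Thus
$f_t=T_tf$ takes values in $[\eps,1-\eps]$, and by the spectral theorem
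$f_t\to\E f$ in $L_2(\mu)$ as $t\to\infty$. Since $f$ belongs to the domains of
all powers of the generator, $f_t$ is smooth on $[0,\infty)\times\R^d$ by
elliptic regularity, and $\E|Xf_t|^2$ and $\E(Lf_t)^2$ are bounded in $t$. From
now on $u,M,\Xi$ refer to $f_t$, and $I,I'$ are evaluated at $f_t$.

We first check that
\begin{equation}\label{Hess}
\sup_{t\geq0}\E\|M\|^2<\infty.
\end{equation}
Integrating \eqref{Boch} against $\eta_j^2$ gives
$$
\E\eta_j^2\,\Xi=\E\eta_j^2(Lf_t)^2+2\E\eta_j\,(X\eta_j,\ uLf_t-M^Tu).
$$
We have $\tr M^2=\|M\|^2-\frac12\|J_u\|^2$ and $S\geq Q$, and the bracket is
bounded. Hence $\Xi\geq\frac12\|M\|^2-c|u|^2$ for some finite $c$. The
Cauchy--Schwarz inequality now bounds $\E\eta_j^2\|M\|^2$ uniformly in $j$ and
$t$, which proves \eqref{Hess}.

Put $F=\sqrt{I^2+|u|^2}$ and $Y=II'u+M^Tu$. By \eqref{Boch} and $II''=-1$,
$$
F\partial_tF=\Div Y-\Xi-(I'^2-1)|u|^2,\qquad F\,XF=II'u+Mu.
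$$
Therefore
\begin{equation}\label{dF}
\partial_tF=\Div(Y/F)-\Delta/F,
\end{equation}
where
$$
\Delta=\Xi+(I'^2-1)|u|^2-F^{-2}(II'u+M^Tu,\ II'u+Mu).
$$
We claim that $\Delta\geq0$. Where $u=0$, the matrix $M$ is symmetric and
$\Delta=\|M\|^2$. Elsewhere put $\xi=u/|u|$ and $\theta=|u|^2/F^2\in(0,1)$. By
the definitions of $A_u$ and $J_u$,
$$
A_u\xi=0,\qquad A_u^T\xi=J_u^T\xi=:w,\qquad w\perp\xi.
$$
Write $M\xi=m_0\xi+m$ with $m\perp\xi$; then $M^T\xi=m_0\xi+m+w$. Let
$\hat M,\hat A,\hat J$ be the compressions of $M,A_u,J_u$ to $\xi^\perp$. In
this notation
$$
\tr M^2=m_0^2+2(m,m+w)+\tr\hat M^2,\qquad
\langle A_u,M\rangle=(w,m+w)+\langle\hat A,\hat M\rangle,
$$
and \eqref{Q} becomes
$$
Q(u)=\hat Q+\frac98|w|^2,\qquad
\hat Q:=\frac14\|\hat A^s\|^2+\frac14\|\hat J\|^2
+\frac12\langle\hat A,\hat J\rangle.
$$
Substitution gives
\begin{align*}
\Delta={}&S(u)-|u|^2+F^{-2}(Im_0-I'|u|^2)^2
+\Big\{\tr\hat M^2-\langle\hat A,\hat M\rangle\Big\}\\
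&+\Big\{(2-\theta)|m|^2+(1-\theta)(m,w)-|w|^2\Big\}.
\end{align*}
Since $\hat M=\hat M^s+\hat J/2$, the first expression in braces equals
$\|\hat M^s-\hat A^s/2\|^2-\hat Q$. The second one is at least
$$
-\Big(1+\frac{(1-\theta)^2}{4(2-\theta)}\Big)|w|^2\geq-\frac98|w|^2.
$$
Thus $\Delta\geq S(u)-Q(u)-|u|^2\geq0$, as claimed.

Integrate \eqref{dF} against $\eta_j$ and over $[0,t]$. As
$|Y|/F\leq1+\|M\|$, the divergence term tends to zero as $j\to\infty$ by
\eqref{Hess}. Hence
$$
\E I(f_t)\leq\E F\leq\E\sqrt{I(f)^2+|Xf|^2}.
$$
Letting $t\to\infty$ proves \eqref{Bob}. Inequality \eqref{iso} follows by
\eqref{approx}.\qed

\section{Weighted inequalities for large brackets}\label{sLarge}

Beyond the threshold, the preceding argument gives no inequality.
Nevertheless, in a fixed dimension condition \textbf{A} remains sufficient as
long as the bracket is bounded.

\begin{theorem}\label{t3}
Let a pair on $\R^d$ satisfy \textbf{A} and \textbf{C}. Then \eqref{iso} holds,
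and hence $C_{LS}(\mu,K)\leq1/\rho$, with
$$
\rho=\alpha\exp\Big(-C\Big(d+\frac{d^2\tau^2}\alpha\Big)\Big).
$$
\end{theorem}

If $d\tau^2\geq\alpha$, then $d\leq d^2\tau^2/\alpha$. So Theorem \ref{t3}
completes the proof of Theorem \ref{t1}.

\begin{rem}
The proof combines a segment inequality in the style of Cheeger and Colding
\cite{CC} with a chain argument in the style of Jerison \cite{Je}. The measure
$\mu$ need not be doubling, even on small balls. We therefore apply both tools
to sublevel sets of its potential, with flow lines in place of geodesics.
\end{rem}

Let $\vol$ be the Riemannian volume, and write $d\mu=e^{-U}d\vol$. Let
$\Psi_x(h)$ be the point reached at time one by the flow of $X_h$ started at
$x$. The flow has constant speed $|h|$, so it exists for all times. Closed
metric balls are denoted by $B(x,r)$.

\begin{lem}\label{l1}
Under \textbf{A} and \textbf{C} the following statements hold.
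\begin{itemize}
\item[I.] The function $v$ has a zero $o$, and $\Psi_o$ maps $\R^d$ onto
$\R^d$.
\item[II.] On $\{|h|\leq1/(16\tau)\}$ the map $\Psi_x$ is injective and
$\frac54$-Lipschitz, and its Jacobian with respect to $\vol$ lies in
$[2^{-d},2^d]$. If $\dist(x,y)\leq1/(32\tau)$, then $y=\Psi_x(h)$ with
$|h|\leq2\dist(x,y)$.
\item[III.] $|X_hU-v_h|\leq d\tau|h|$.
\end{itemize}
\end{lem}

{\it Proof.} I. Condition \textbf{A} gives $|X_hv|\geq\alpha|h|$. So $v$ is a
local diffeomorphism, and the pull-back of the Euclidean metric under $v$ is
complete. Hence $v$ is a covering of $\R^d$, and thus a bijection. Let
$o=v^{-1}(0)$. Integrating \textbf{A} along the flow gives
$(v(\Psi_o(h)),h)\geq\alpha|h|^2$. By Brouwer's theorem $v\circ\Psi_o$ is onto,
and therefore so is $\Psi_o$.

II. Identify the tangent spaces with $\R^d$ by the frame $(X_i)$. The
derivative $\zeta(s)$ of $\Psi_x(sh)$ with respect to $h$ in a direction $g$
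solves
$$
\zeta'=g-[h,\zeta],\qquad\zeta(0)=0.
$$
By Gronwall's inequality, for $|h|\leq1/(4\tau)$ the differential $d\Psi_x(h)$
is within $1/4$ of $\Id$ in operator norm. This gives the Lipschitz and
Jacobian bounds. It also shows that a curve of length $l<3/(16\tau)$ starting
at $x$ lifts through $\Psi_x$ to a curve of length at most $4l/3$ starting at
$0$. Lifting a minimizing geodesic proves the last assertion of II.

Suppose that $\Psi_x(h)=\Psi_x(h+g)=y$, where $g\neq0$ and
$|h|,|h+g|\leq1/(16\tau)$. The loop $\Psi_x(h+sg)$, $s\in[0,1]$, has length at
most $5/(32\tau)$. So it lifts through $\Psi_y$ to a curve $\gamma$ with
$\gamma(0)=0$. Here $\gamma'=(d\Psi_y)^{-1}d\Psi_x\,g$, whence
$|\gamma'-g|\leq\frac43\cdot\frac12|g|$ and $\gamma(1)\neq0$. Thus
$X_{\gamma(1)}$ has a closed orbit through $y$. This is impossible, since
$v_{\gamma(1)}$ strictly increases along that orbit.

III. The Riemannian divergence of $X_h$ is $-\tr A_h$. Hence
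$v_h=X_hU+\tr A_h$, and $|\tr A_h|\leq d\tau|h|$.\qed

\medskip
{\it Proof of Theorem \ref{t3}.} Put $\kappa=64^d$ and $D=3\log\kappa$, and fix
a scale
$$
0<r\leq r_0:=\min\Big(\frac1{256\tau},\sqrt{\frac d\alpha}\Big).
$$
Let $N=\lceil4D/(\alpha r^2)\rceil$; then $N\leq100d/(\alpha r^2)$. Throughout,
$f$ is bounded and Lipschitz.

\emph{Step 1: local estimates.} By Lemma \ref{l1}.II, a ball of radius $2r$
lies in the image of a Euclidean ball of radius $4r$. The latter has an
$r/4$-net with at most $33^d$ points. So a ball of radius $2r$ is covered by
$\kappa$ sets of diameter less than $r$. By induction, a ball of radius $jr$ is
covered by $\kappa^j$ such sets. Hence
\begin{equation}\label{count}
\hbox{an $r$-separated set has at most $\kappa^j$ points in a ball of radius
$jr$}.
\end{equation}
By \textbf{A} and Lemma \ref{l1}.III, the function $s\mapsto U(\Psi_x(sh))$ is
the sum of a convex function and a $d\tau|h|$-Lipschitz one. So for
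$|h|\leq16r$ and $s\in[0,1]$,
\begin{equation}\label{conv}
U(\Psi_x(sh))\leq(1-s)U(x)+sU(\Psi_x(h))+sD.
\end{equation}

A \emph{node} $\omega=(p,\ell)$ consists of a point $p$ and a \emph{level}
$\ell\in D\mathbb Z$ with $U(p)\leq\ell$. Two nodes, possibly equal, are
\emph{adjacent} if their points are within distance $r$ and their levels differ
by at most $D$. Put
$$
\Omega_\omega=B(p,r)\cap\{U\leq\ell+D\},\qquad
\Omega^*_\omega=B(p,8r)\cap\{U\leq\ell+3D\}.
$$
Let $f_\omega$ be the average of $f$ over $\Omega_\omega$ with respect to
$\vol$, and let
$$
\pi(\omega)=e^{-\ell}\vol(\Omega_\omega),\qquad
G(\omega)=\frac1{\vol(\Omega_\omega)}\int_{\Omega_\omega^*}|Xf|\,d\vol.
$$

Each point of $\Omega_\omega^*$ is $\Psi_p(h)$ with $|h|\leq16r$, and then
$\Psi_p(h/16)\in\Omega_\omega$ by \eqref{conv}. Lemma \ref{l1}.II gives
$\vol(\Omega^*_\omega)\leq\kappa\,\vol(\Omega_\omega)$. If $\omega'$ is
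adjacent to $\omega$, then $\Omega_{\omega'}\subset\Omega_\omega^*$, so
\begin{equation}\label{doub}
\vol(\Omega_{\omega'})\leq\kappa\,\vol(\Omega_\omega).
\end{equation}
Recall that $e^D=\kappa^3$. A step to an adjacent node therefore changes $\pi$
by a factor of at most $\kappa^4$, and a step to a lower level multiplies $\pi$
by at least $\kappa^2$.

Next, for adjacent nodes,
\begin{equation}\label{seg}
\frac1{\vol(\Omega_\omega)\vol(\Omega_{\omega'})}
\int_{\Omega_\omega}\int_{\Omega_{\omega'}}|f(x)-f(y)|\,d\vol(y)\,d\vol(x)
\leq r\kappa^2G(\omega).
\end{equation}
Indeed, here $y=\Psi_x(h)$ and $x=\Psi_y(-h)$ with $|h|\leq6r$. The points
$\Psi_x(sh)$, $s\in[0,1]$, lie in $\Omega_\omega^*$ by \eqref{conv}, and
$$
|f(x)-f(y)|\leq6r\int_0^1|Xf|(\Psi_x(sh))\,ds.
$$
For fixed $x$ and $s\geq1/2$, the map $y\mapsto\Psi_x(sh)$ is injective with
Jacobian at least $8^{-d}$. For $s\leq1/2$ the same holds with the roles of $x$
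and $y$ exchanged. So the double integral is at most
$$
3r\,8^d\big(\vol(\Omega_\omega)+\vol(\Omega_{\omega'})\big)
\int_{\Omega^*_\omega}|Xf|\,d\vol,
$$
and \eqref{seg} follows from \eqref{doub}.

\emph{Step 2: chains.} For a unit vector $\xi$ and $s\geq0$ put
$\psi(s)=U(\Psi_o(s\xi))$ and $g(s)=v_\xi(\Psi_o(s\xi))$. Then
\begin{equation}\label{ray}
g\ \hbox{increases},\qquad g(s)\geq\alpha s,\qquad
|\psi'-g|\leq d\tau\leq D/r.
\end{equation}
By Lemma \ref{l1}.I these curves cover $\R^d$, so $U$ is bounded from below.
Starting from a node $\omega$, step to an adjacent node of lower level as long
as there is one. This produces a finite \emph{chain}
$\omega=\omega_0,\omega_1,\dots,\omega_j=\bar\omega$. We fix one chain for each
$\omega$. Let the \emph{root} $\omega_*$ be the lowest node with point $o$. We
claim that
\begin{equation}\label{root}
\hbox{$\bar\omega$ is joined to $\omega_*$ by at most $6N$ steps between
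adjacent nodes}.
\end{equation}

Write $\bar\omega=(p,\ell)$ and $p=\Psi_o(s\xi)$. Since the chain has stopped,
$U>\ell-D$ on $B(p,r)$. If $s\geq r$, this gives $\psi(s)-\psi(s-r)\leq D$, so
by \eqref{ray}
$$
\alpha rs/2\leq\int_{s-r}^sg\leq2D,\qquad
\psi(s)-\psi(0)\leq\frac sr\int_{s-r}^sg+\frac{Ds}r\leq\frac{3Ds}r.
$$
Thus $s\leq Nr$ and $\ell\leq U(o)+(3N+1)D$. If $s<r$, the same bounds hold
because $o\in B(p,r)$. Now follow the curve from $p$ back to $o$ in at most $N$
steps of length at most $r$, raising the level by $D$ each time. By \eqref{ray}
each step ends at a node. At most $4N+1$ further steps lower the level to that
of the root. This proves \eqref{root}.

For each $\ell\in D\mathbb Z$ choose a maximal $r$-separated subset of
$\{U\leq\ell\}$, and call the resulting nodes \emph{basic}. To each $x$ assign,
measurably, a basic node $\omega(x)=(p,\ell)$ with $\ell-D<U(x)\leq\ell$ and
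$x\in\Omega_{\omega(x)}$. Then $e^{-U(x)}\leq\kappa^3e^{-\ell}$, and so
$$
1\leq\kappa^3\sum_{\omega\ \mathrm{basic}}\pi(\omega).
$$
If the chain of $\omega$ has $j$ steps, then
$\pi(\omega)\leq\kappa^{24N-2j}\pi(\omega_*)$. By \eqref{count} and
\eqref{root}, there are at most $(12N+1)\kappa^{j+6N}$ such basic nodes.
Summing over $j$ gives $\pi(\omega_*)\geq\kappa^{-34N}$. Hence every node
$\omega$ within $6N$ steps of the root has $\pi(\omega)\geq\kappa^{-58N}$. For
such a node and any measurable $\varphi\geq0$,
\begin{equation}\label{core}
\frac1{\vol(\Omega_\omega)}\int_{\Omega^*_\omega}\varphi\,d\vol
\leq\frac{\kappa^9}{\pi(\omega)}\E\varphi\leq\kappa^{67N}\E\varphi.
\end{equation}

\emph{Step 3: approximation of $f$.} Let $\tilde f(x)=f_{\bar\omega}$, where
$\bar\omega$ is the end of the chain of $\omega(x)$. By \eqref{seg},
\eqref{root} and \eqref{core},
\begin{equation}\label{sup}
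|\tilde f|\leq\kappa^{70N}\E|f|,\qquad
|\tilde f-f_{\omega_*}|\leq r\kappa^{70N}\E|Xf|.
\end{equation}
Applying \eqref{seg} along the chains, and then \eqref{doub}, we also get
\begin{align*}
\E|f-\tilde f|&\leq2r\kappa^5\sum_{\omega\ \mathrm{basic}}\pi(\omega)
\sum_iG(\omega_i)\\
&\leq2r\kappa^5\sum_{\omega=(p,\ell)\ \mathrm{basic}}\ \sum_i
e^{-\ell}\kappa^i\int_{\Omega^*_{\omega_i}}|Xf|\,d\vol.
\end{align*}
Fix $i$ and a point $x$. If $x\in\Omega^*_{\omega_i}$, then
$\ell\geq U(x)+(i-3)D$ and $\dist(p,x)\leq(i+8)r$. By \eqref{count}, the sum of
$e^{-\ell}$ over all such basic nodes is at most
$2\kappa^{i+8}\kappa^{9-3i}e^{-U(x)}$. Therefore
\begin{equation}\label{L1}
\E|f-\tilde f|\leq4r\kappa^{22}\sum_{i\geq0}\kappa^{-i}\,\E|Xf|
\leq r\kappa^{23}\E|Xf|.
\end{equation}

\emph{Step 4: choice of the scale.} We have $\kappa^{70N}\leq e^{\phi(r)}$,
where $\phi(r)=C_0d^2/(\alpha r^2)$ and $C_0=7000\log64$. Note that
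$$
d\leq\phi(r_0)\leq C(d+d^2\tau^2/\alpha).
$$
Let $\mu^+(\Sigma)<\infty$ and $a=\min(\mu(\Sigma),1-\mu(\Sigma))>0$, and put
$\lambda=\log(1/a)$. Apply Step 3 to the functions $f_\eps$ from
\eqref{approx} or to $1-f_\eps$, whichever tend to the indicator of a set of
measure $a$.

If $\lambda\geq2\phi(r_0)$, choose $r\leq r_0$ with $\phi(r)=\lambda/2$. Since
$ae^{\lambda/2}=\sqrt a<1/2$, the first bound in \eqref{sup} gives
$\tilde f\leq1/2$ for small $\eps$. Then \eqref{L1} yields
$$
\frac a2\leq r\kappa^{23}\mu^+(\Sigma)
=\kappa^{23}d\sqrt{\frac{2C_0}{\alpha\lambda}}\;\mu^+(\Sigma).
$$
If $\lambda<2\phi(r_0)$, take $r=r_0$. The indicator is at $L_1(\mu)$-distance
$a$ from the constants. So \eqref{L1} and the second bound in \eqref{sup} yield
$$
a\leq2\sqrt{d/\alpha}\;e^{\phi(r_0)}\mu^+(\Sigma).
$$
In both cases $\mu^+(\Sigma)\geq e^{-C\phi(r_0)}\sqrt\alpha\,a\sqrt\lambda$.
Since $I(a)\leq Ca\sqrt{\log(1/a)}$ for $a\leq1/2$, this proves
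\eqref{iso}.\qed

\section{Examples}\label{sEx}

\begin{ex}
Without a bound on the bracket, condition \textbf{A} implies no Poincar\'e
inequality at all, even in the plane. Let $x^\perp=(-x_2,x_1)$, let $\mu$ have
density proportional to $(4+|x|^2)^{-2}$, and put
$$
K=\Id+\psi\,x^\perp(x^\perp)^T,\qquad \psi=\frac{|x|^2}{4+|x|^2}.
$$
The $i$-th row of $K$ is $e_i+x_i^\perp\psi\,x^\perp$. The divergence of $e_i$
with respect to $\mu$ is $(1-\psi)x_i$. The field $\psi x^\perp$ preserves
$\mu$, so the divergence of the second summand is
$-\psi\,(x^\perp,\nabla x_i^\perp)=\psi x_i$. Thus $v(x)=x$ and
$S(h)=(Kh,h)\geq|h|^2$.

For radial $f$ we have $K\nabla f=\nabla f$. In particular $\sqrt{1+|x|^2}$ is
a proper Lipschitz function, so the metric is complete. Take a non-zero
$\varphi\in C_c^\infty(1,2)$ and put $f=\varphi(|x|/R)$. As $R\to\infty$,
$\Var f$ is of order $R^{-2}$, while $\E|Xf|^2$ is of order $R^{-4}$. Hence
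$C_P(\mu,K)=\infty$. Here $K$ is a symmetric Stein kernel with $K\geq\Id$, so
statement I of Proposition 2 in \cite{KT} does not extend to arbitrary Stein
kernels in the plane, with any constant.
\end{ex}

\begin{ex}\label{exCurv}
Condition \eqref{crit} gives no lower bound on the Bakry--\'Emery curvature,
however small the bracket is. Let $\mu$ be the standard Gaussian measure on the
$(t,y)$-plane, and let
$$
K=\diag(1,k),\qquad k=1+\eps\chi(y)\sin t,
$$
where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then
$v=(t,\ ky-\partial_yk)$. Uniformly on the plane, $S(h)=(1+O(\eps))|h|^2$ and
the bracket is $O(\eps)$. So for small $\eps>0$ Theorem \ref{t2} applies with
$\rho=1-O(\eps)$.

On the other hand, let $f(t,y)=y$. Near the line $y=0$ we have $|Xf|^2=k^2$ and
$Lf=-k^2y$, so on this line
$$
\Gamma_2(f)=\frac12(\partial_t^2-t\partial_t)k^2+k^4=-\eps\,t\,k\cos t+O(1).
$$
Therefore the inequality $\Gamma_2(f)\geq c|Xf|^2$ fails for every real $c$.
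The pointwise estimate which proves the one-dimensional criterion in \cite{KT}
is thus unavailable already for $d=2$, although the corrected criterion holds.
\end{ex}

\end{document}
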